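\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}

\title{Commutativity restricts the LSD of a superposition of three or more Separable Covariance Components}
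\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=\frac1nXX^*$, where $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$, the $Z_r$ are independent $p\times n$ standard Gaussian matrices and $p/n\to c\in(0,\infty)$. If the $A_r$ commute and the $B_r$ commute, the limiting spectral distribution (LSD) of $S_n$ is determined by two joint spectral distributions. We ask whether commutativity only simplifies the description of the LSD, or whether it excludes some laws. For every $c$ and every $K\ge3$ we construct a model with non-commuting $A_r$ whose LSD is not that of any commuting $K$-component model with compactly supported joint spectral distributions. Additional components do not help while the variances stay bounded: for each $M$ the example can be chosen, with a norm bound independent of $M$, at positive distance from the LSDs of all variance profiles bounded by $M$. The proof uses a rigidity theorem, which shows that the LSD of a bounded profile reveals when the profile splits into blocks with constant row and column sums and a common spectral interval. The case $K=2$ remains open, as does the comparison with commuting models in which neither $K$ nor $M$ is restricted.
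\end{abstract}

\section{Introduction}

For independent observations with a common covariance, the limiting spectral distribution (LSD) of the sample covariance matrix depends on the population only through its eigenvalues \cite{MP}. The same is true of the separable model $A^{1/2}ZB^{1/2}$ \cite{Zhang,PS,CH}. In these models no limit law is lost by taking the population matrices to be diagonal.

Hazarika and Paul \cite{HPa,HPb} studied the superposition
\begin{equation}\label{model}
S_n=\frac1nXX^*,\qquad X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2},
\end{equation}
assuming that each of the families $\{A_r\}$ and $\{B_r\}$ is simultaneously diagonalizable. They described the LSD $F^{c,H,G}$ through the joint spectral distributions $H,G$ of the two families, and proved a CLT for linear spectral statistics. With Gaussian innovations this model is a rotation of a matrix with independent entries and a variance profile, as in \cite{HLN}.

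A parallel literature dispenses with commutativity. It covers sums of separable components \cite{DL}, columns with different covariances \cite{WCDS,BGC}, general correlations \cite{HRS,AEKb}, and most recently components that share an innovation matrix \cite{Deitmar}. These works provide equations for the LSD that are more general than the commuting ones. It does not follow that the \emph{solutions} are more general. The LSD forgets a great deal: every profile with constant row and column sums gives a Marchenko--Pastur (MP) law. Moreover, a commuting model that imitates a given law may use eigenvalues unrelated to those of the original matrices. This leads to the following question, which we have not found in the literature.
\begin{center}\emph{Is every LSD of the model \eqref{model} of the form $F^{c,H,G}$?}\end{center}

We show that the answer is negative for each fixed $K\ge3$, with $H,G$ ranging over all compactly supported laws on $\R_+^K$. It is also negative when the imitating model may have any number of components but must obey a prescribed bound on its variances, however large. The example is a mixture of $K$ centered Gaussian populations. Its $B_r$ are diagonal, and its $A_r$ are block diagonal with blocks of size at most two. As a consequence, the eigenvalues of a single data matrix can refute commutativity within any class of models with bounded covariance.

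The main difficulty is that the imitator ranges over an infinite dimensional family and is not identified by its LSD. We therefore work near a mixture of MP laws with nested supports. A sharp concavity property of the logarithmic potential forces every profile with this LSD to be block diagonal. We then find the form of all first-order perturbations of the mixture that bounded profiles can produce, and continue them analytically to other sheets of their Riemann surface. Three of those sheets display the spectra of $P_1$, $P_2$ and $P_1+P_2$, where $P_1,P_2$ are two projections placed in the example.

Two ingredients come from earlier work. The rigidity proof uses the saturated self-energy operator of Ajanki, Erd\H{o}s and Kr\"uger \cite{AEKa} and its Perron--Frobenius eigenvector. The final contradiction is the non-additivity of eigenvalues of non-commuting observables, familiar from Bell's discussion of von Neumann's argument against hidden variables \cite{Bell}.

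Section \ref{sec:model} contains the construction and the main results, and Section \ref{sec:sketch} outlines the proof. Section \ref{sec:essential} collects formulas. Sections \ref{sec:rigid}, \ref{sec:tangent} and \ref{sec:sheets} treat rigidity, perturbations and analytic continuation. The cited tools are stated in Appendix \ref{sec:app}.

\section{Model and preliminaries}\label{sec:model}

\textbf{Notation:} We write $[K]=\{1,\dots,K\}$, $\C_\pm$ for the open half-planes, $\be_i$ for the standard basis of $\R^K$ and $d_L$ for the L\'evy metric. Throughout, $w=1/z$, and $\langle f,f'\rangle=\int ff'$ is bilinear. In \eqref{model} the $Z_r$ are independent with i.i.d.\ real standard Gaussian entries, the $A_r,B_r$ are non-random, real and p.s.d., and $p/n\to c\in(0,\infty)$. The covariance of $\operatorname{vec}X$ is $\Sigma_n=\sum_rB_r\otimes A_r$.

\subsection{LSD under commutativity of the scaling matrices}

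Let $\cX=[0,c]$ index the rows and $\cY=[0,1]$ the columns, with Lebesgue measure, and let $\cV=\cX\sqcup\cY$. We call $\cX$ the side $s=+$ and $\cY$ the side $s=-$.

\begin{definition}
A \emph{profile} is a bounded measurable function $W:\cX\times\cY\to[0,\infty)$. We let $T=T_W$ be the symmetric integral operator on $\cV$ whose kernel is $W$ between the two sides and zero within each side. The \emph{degree} of $v\in\cV$ is $(T1)(v)$. A \emph{balanced block with degrees} $(a,b)$, where $a,b>0$, is a set $C\subset\cV$ of positive measure such that the kernel vanishes a.e.\ between $C$ and its complement, and the degree is a.e.\ equal to $a$ on $C\cap\cX$ and to $b$ on $C\cap\cY$.
\end{definition}

By Lemma \ref{A:qve} there are probability measures $\mu_v$ on $[0,\infty)$ such that $\phi(v)=\int(1-wt)^{-1}d\mu_v(t)$ solves
\begin{equation}\label{qve}
\phi=(1-wT\phi)^{-1}.
\end{equation}
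The mean of $\mu_v$ is the degree of $v$. The LSD of the profile is $F_W=c^{-1}\int_\cX\mu_v\,dv$. Since $\phi-1=w\phi T\phi$ has the same integral over both sides,
\begin{equation}\label{total}
\mu:=\int_\cV\mu_v\,dv=2cF_W+(1-c)\delta_0 .
\end{equation}

Suppose that $\boldsymbol\lambda:\cX\to\R_+^K$ and $\boldsymbol\theta:\cY\to\R_+^K$ have compactly supported laws $H$ and $G$ under the uniform distributions, and let $W(x,y)=\boldsymbol\lambda(x)^\top\boldsymbol\theta(y)$. The substitutions $\mathbf g=-w\int_\cY\boldsymbol\theta\phi$ and $c\mathbf h=-w\int_\cX\boldsymbol\lambda\phi$ turn \eqref{qve} into the system of \cite{HPa,HPb}. Hence $F_W=F^{c,H,G}$.

\begin{definition}
For fixed $c$, set
\[
\mathcal L_K=\{F^{c,H,G}:H,G\text{ compactly supported in }\R_+^K\},\qquad
\mathcal P_M=\{F_W:0\le W\le M\}.
\]
\end{definition}

No common bound is placed on the supports in $\mathcal L_K$. The class $\mathcal P_M$ is weakly compact by Lemma \ref{A:compact}. By Lemma \ref{A:lsd} it contains the LSD of every commuting model with $\|\Sigma_n\|\le M$, even if the number of components grows with $n$.

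\subsection{Construction of the example}\label{sec:example}

Put $m=1-c$. Fix positive numbers $a_i,b_i$ such that
\begin{equation}\label{ab}
a_1<\dots<a_K,\qquad a_i-b_i=m,\qquad \frac1K\sum_{i=1}^Kc_i=c,\quad\text{where }c_i=b_i/a_i .
\end{equation}
For $c=1$ take $a_i=b_i=i$. For $c\ne1$ take distinct $c_i>0$ with average $c$, all on the same side of $1$, and set $a_i=m/(1-c_i)$, in increasing order. Let
\[
P_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
P_2=\frac14\begin{pmatrix}1&\sqrt3\\ \sqrt3&3\end{pmatrix}.
\]
These are projections, and $P_1+P_2$ has eigenvalues $1/2$ and $3/2$. For $K\ge3$ and $0<\eta<1/4$ define p.s.d.\ matrices with sum $I_2$ by
\[
\Pi_1=\eta P_1,\quad \Pi_2=\eta P_2,\quad \Pi_K=I_2-\eta(P_1+P_2),\quad \Pi_r=0\ \text{ for }2<r<K.
\]

Split the columns into $K$ classes of size $n/K+o(n)$, and let $B_r$ be the coordinate projection onto class $r$. For $0\le\epsilon<c_K/(2K)$, split the rows into $\epsilon n+o(n)$ pairs and $K$ groups. Group $i<K$ has $nc_i/K+o(n)$ rows, and group $K$ has $n(c_K/K-2\epsilon)+o(n)$ rows. Let $A_r$ be the block diagonal matrix equal to $Ka_rI$ on group $r$, to zero on the other groups, and to $Ka_r\Pi_r$ on each pair. Then
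\[
\|B_r\|=1,\qquad \|\Sigma_n\|=\max_r\|A_r\|\le Ka_K .
\]
By Lemma \ref{A:lsd}, $S_n$ has an almost sure LSD, which we call $F_\epsilon$. The usual bound on the norm of a Gaussian matrix shows that it is supported in $[0,\bar t\,]$, where $\bar t=K^2a_K(1+\sqrt c)^2$. The law $F_0$ is the LSD of a profile made of $K$ constant blocks with degrees $(a_i,b_i)$.

\subsection{Main Results}

\begin{theorem}\label{main}
Let $c\in(0,\infty)$ and $K\ge3$, and fix $a_i,b_i$ as in \eqref{ab}. There is $\eta_0>0$ such that the following hold for each $\eta\in(0,\eta_0)$.
\begin{enumerate}
\item There is $\epsilon_0>0$ such that $F_\epsilon\notin\mathcal L_K$ for $0<\epsilon<\epsilon_0$.
\item For every $M<\infty$ there is $\epsilon_M>0$ such that $d_L(F_\epsilon,\mathcal P_M)>0$ for $0<\epsilon<\epsilon_M$.
\end{enumerate}
\end{theorem}

\begin{remark}
The thresholds $\epsilon_0$ and $\epsilon_M$ come from compactness and are not explicit. The theorem does not cover $K=2$. It also does not assert that a single law lies outside $\mathcal P_M$ for all $M$ at once, and we do not know whether such a law exists.
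\end{remark}

The rigidity theorem behind this result needs no lower bound or smoothness of the profile.

\begin{theorem}\label{rigid}
For every profile $W$, the function
\[
U(x)=2c\int\log|x-t|\,dF_W(t)+(1-c)\log x
\]
is concave on $(0,\infty)$. It is affine on a nonempty open interval $I\subset(0,\infty)$ if and only if $\cV$ is, up to a null set, a finite disjoint union of balanced blocks whose degrees $(a,b)$ all satisfy $I\subset\big((\sqrt a-\sqrt b)^2,(\sqrt a+\sqrt b)^2\big)$.
\end{theorem}

\begin{corollary}\label{blocks}
If $F_W=F_0$, then $\cV$ is, up to a null set, a disjoint union of balanced blocks $\cV_1,\dots,\cV_K$ with degrees $(a_i,b_i)$. In particular, $W$ has rank at least $K$ as an operator from $L^2(\cY)$ to $L^2(\cX)$.
\end{corollary}

Most of the work goes into the next lemma.

\begin{lemma}\label{wrapper}
There is $\eta_0>0$, depending only on the $a_i,b_i$, with the following property. If $0<\eta<\eta_0$ and $M<\infty$, there are no profiles $W_j\le M$ and positive numbers $\epsilon_j\to0$ with $F_{W_j}=F_{\epsilon_j}$ for all $j$.
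\end{lemma}

\subsection{Proof of Theorem \ref{main}}

Part 2 follows from Lemma \ref{wrapper} and the compactness of $\mathcal P_M$.

If part 1 fails, then $F_{\epsilon_j}=F_{W_j}$ for some positive $\epsilon_j\to0$, where $W_j=\sum_{r=1}^KW_{j,r}$ and each $W_{j,r}$ is a bounded nonnegative product $\lambda(x)\theta(y)$. By \eqref{total}, almost every $\mu_v$ is supported in $[0,\bar t\,]$. All degrees are therefore at most $\bar t$, and
\[
\|W_{j,r}\|_\infty\|W_{j,r}\|_1=\big(\|\lambda\|_\infty\|\theta\|_1\big)\big(\|\theta\|_\infty\|\lambda\|_1\big)\le\bar t^{\,2}.
\]
Pass to a subsequence along which each $\|W_{j,r}\|_1$ converges. If all $K$ limits are positive, the $W_j$ are eventually uniformly bounded, contradicting Lemma \ref{wrapper}.

Otherwise discard the summands whose $L^1$ norms tend to zero. The remaining profiles are eventually uniformly bounded and have rank at most $K-1$. By Lemmas \ref{target} and \ref{A:compact} their LSDs tend to $F_0$, and a rearranged subsequence converges in operator norm to a profile with LSD $F_0$. This profile has rank at most $K-1$, contradicting Corollary \ref{blocks}. \qed

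\subsection{Applications}

\textbf{Testing commutativity.} Fix $M\ge Ka_K$. Consider the null hypothesis that the data follow \eqref{model} with two commuting families, any number of components, and $\|\Sigma_n\|\le M$. Take $0<\epsilon<\epsilon_M$, and reject when
\[
d_L(F^{S_n},\mathcal P_M)>\tfrac12d_L(F_\epsilon,\mathcal P_M),
\]
where $F^{S_n}$ is the empirical spectral distribution. By Lemma \ref{A:lsd} the left side tends to zero along every null sequence, so the size tends to zero uniformly. The power against the example, which obeys the same norm bound, tends to one. The test uses only eigenvalues and does not need the column classes.

\textbf{Counting components.} The law $F_0$ and Corollary \ref{blocks} make sense for every $K\ge2$, and give $F_0\in\mathcal L_K\setminus\mathcal L_{K-1}$. Thus each further commuting component also creates new limit laws.

\section{Proof Sketch}\label{sec:sketch}

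Suppose that the sequence excluded by Lemma \ref{wrapper} exists.
\begin{enumerate}
\item Compactness and Corollary \ref{blocks} let us assume that $W_j$ tends to a block diagonal profile.
\item The suitably normalized change in the log-determinant has a limit of L\'evy--Khintchine type (Lemma \ref{tangent}). Its L\'evy measures describe exceptional rows and columns through vectors $q\in\R_+^K$, which record how strongly they are attached to each block.
\item Continuing the limit through the common part of the spectrum shows that $\sum_lq_l=1$ (Lemma \ref{simplex}). Strict concavity shows that the limit is a \emph{nonzero} multiple of the perturbation in the example (Lemma \ref{positive}).
\item A second continuation shows that $q_K$ is zero or close to one (Lemma \ref{close}). This makes further continuations legitimate.
\item On three further sheets, rescaled versions of $q_1$, $q_2$ and $q_1+q_2$ must be zero or close to eigenvalues of $P_1$, $P_2$ and $P_1+P_2$. This is impossible unless they all vanish, which contradicts Lemma \ref{positive}.
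\end{enumerate}

\section{Essential Quantities and Results}\label{sec:essential}

Let $e_i^\pm=(\sqrt{a_i}\pm\sqrt{b_i})^2$ and $I_i=(e_i^-,e_i^+)$. Since $e_i^-e_i^+=m^2$, we have $I_1\subset\dots\subset I_K$ and $|m|<e_1^+<\dots<e_K^+$. Write
\[
d_i^+=a_i,\qquad d_i^-=b_i,\qquad \sigma_i=2(a_i+b_i),\qquad \hat z=z+m^2/z .
\]
On $\C_+$ let $R_i$ be the square root of $(z-e_i^-)(z-e_i^+)=z(\hat z-\sigma_i)$ with $R_i\sim z$ at infinity. Define
\[
u_i=\frac{z-a_i-b_i-R_i}{2a_ib_i},\qquad
\phi_i^s=\frac{2z}{z-sm+R_i},\qquad
\psi_{il}^s=\frac{\phi_i^s}{\phi_l^s}-1=\frac{R_l-R_i}{z-sm+R_i}.
\]
Direct calculation gives
\begin{equation}\label{ids}
\begin{gathered}
z=u_i^{-1}+a_i+b_i+a_ib_iu_i,\qquad (z-sm)^2-R_i^2=4d_i^{-s}z,\\
\phi_i^s=1+d_i^su_i=(1-wd_i^s\phi_i^{-s})^{-1},\qquad u_i=w\phi_i^+\phi_i^- .
\end{gathered}
\end{equation}
Thus $\phi_i^s$ is the solution of \eqref{qve} on side $s$ of a balanced block with degrees $(a_i,b_i)$.

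The same formulas apply to a balanced block $C$ with arbitrary degrees $(a,b)$, with $a-b$ in place of $m$. Put $\mu_C=\int_C\mu_v\,dv$ and $\gamma_C=|C\cap\cX|/b=|C\cap\cY|/a$. Then
\begin{equation}\label{mp}
\int\frac{d\mu_C(t)}{z-t}=\gamma_C\Big(1-\frac{R(z)}z\Big).
\end{equation}
So $\mu_C$ has density $\gamma_C\sqrt{(t-e^-)(e^+-t)}/(\pi t)$ on $(e^-,e^+)$, and an atom of mass $\gamma_C|a-b|$ at zero.

We continue all these functions from $\C_+$ to the simply connected domain
\[
\cD=\C_+\cup I_1\cup\C_- .
\]
By the first identity in \eqref{ids}, $u_i$ is real only at real points outside $I_i$. Hence $\Im u_i<0$ and $\Im(1/\phi_i^s)>0$ on $\cD$. As $z\in\C_-$ tends to a real $t$ with $|t|>e_K^+$, the limits of $u_i$ and $\phi_i^s$ are real and have the sign of $t$. Their absolute values tend to infinity with $|t|$.

For a compactly supported law $F$ and small $|w|$, set $L_F=c\int\log(1-wt)\,dF(t)$. For a profile we have
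\begin{equation}\label{var}
L_{F_W}=\int_\cV(\phi-1-\log\phi)-\frac w2\langle\phi,T\phi\rangle .
\end{equation}
Indeed, both sides vanish at $w=0$. The right side is stationary in $\phi$ by \eqref{qve}, so its derivative in $w$ is $-\frac12\langle\phi,T\phi\rangle=-w^{-1}\int_\cX(\phi-1)$. This is also the derivative of the left side.

\begin{lemma}\label{target}
For $|w|$ small, $L_{F_\epsilon}=L_{F_0}+\epsilon\Psi_*+O(\epsilon^2)$, where
\[
\Psi_*=\tr\log\Big(\phi_K^+\sum_l\Pi_l/\phi_l^+\Big)=\tr\log\big(I_2+\eta\psi_{K1}^+P_1+\eta\psi_{K2}^+P_2\big).
\]
\end{lemma}

\begin{proof}
The matrices $A_r$ are described by fixed elements of $\C^K\oplus\C^{2\times2}$. The limit $\tau_\epsilon$ of $n^{-1}\tr$ on this algebra is affine in $\epsilon$. By Lemma \ref{A:lsd}, $c\int(1-wt)^{-1}dF_\epsilon=\tau_\epsilon(Q)$, where
\[
Q=\Big(I-\frac wK\sum_rk_rA_r\Big)^{-1},\qquad k_r=\big(1-w\tau_\epsilon(A_rQ)\big)^{-1}.
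\]
The solution is analytic near $(w,\epsilon)=(0,0)$ by the implicit function theorem. As for \eqref{var}, $L_{F_\epsilon}$ is the stationary value of
\[
\tau_\epsilon\Big(Q\Big(I-\frac wK\sum_rk_rA_r\Big)-I-\log Q\Big)+\frac1K\sum_r(k_r-1-\log k_r).
\]
Its derivative in $\epsilon$ is therefore $-(\partial_\epsilon\tau_\epsilon)(\log Q)$. At $\epsilon=0$ we have $k_r=\phi_r^-$, so $Q=\phi_K^+$ on group $K$, and $Q^{-1}=\sum_l\Pi_l/\phi_l^+$ on a pair. Each new pair replaces two rows of group $K$, which gives the formula.
\end{proof}

\section{Rigidity of mixtures of MP laws}\label{sec:rigid}

\subsection{Proof of Theorem \ref{rigid}}

\textbf{Concavity.} Let $z=\zeta^2$ with $\zeta$ in the open first quadrant, and let $g=\phi/\zeta$. Then $1/g=\zeta-Tg$, and $g=|g|e^{-\ii\theta}$ with $0<\theta<\pi$. Define the operators $N=gTg$ and $\cF=|g|T|g|$. Multiplying the equation by $|g|$ gives
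\begin{equation}\label{polar}
e^{\ii\theta}+\cF e^{-\ii\theta}=\zeta|g| .
\end{equation}
The imaginary part says $\cF\sin\theta\le\sin\theta$. By the Schur test, $\|N\|=\|\cF\|\le1$ on $L^2$.

The equation and its derivative in $\zeta$ give $(1-N)1=2-\zeta g$ and $(1-N)(g'/g)=-g$. Hence $y=\frac12(1-\zeta g'/g)$ satisfies $(1-N)y=1$. By symmetry of $N$, we get $\int1=\int y(2-\zeta g)$, and so
\[
\int(2y-1)=\frac12\int(\zeta g-\zeta^2g')=\int\frac{z^2\,d\mu(t)}{(z-t)^2}=:\Omega(z).
\]
Since $Ny=y-1$, it follows that
\begin{equation}\label{defect}
\Re\Omega(z)=\|y\|_2^2-\|Ny\|_2^2\ge0 .
\end{equation}
The second derivative of $x\mapsto\int\log|xe^{\ii\alpha}-t|\,d\mu(t)$ is $-x^{-2}\Re\Omega(xe^{\ii\alpha})$. Letting $\alpha\downarrow0$ and using \eqref{total} shows that $U$ is concave. The potential is continuous up to $(0,\infty)$, because $\mu$ has a locally bounded density there by Lemma \ref{A:qve}.

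\textbf{Sufficiency.} By \eqref{mp}, the potential of a balanced block $C$ has constant derivative $\gamma_C$ on $(e^-,e^+)$.

\textbf{Necessity.} Suppose $U$ is affine on $I$. Decompose $\cV$ into connected components and a set of degree zero (Lemma \ref{A:misc}). The concavity argument applies to each piece and to its complement, so each piece has an affine potential on $I$. The set of degree zero contributes a multiple of $\log x$, and is therefore null.

Fix a component $C$, and restrict all objects to it. By Schwarz reflection, $\int(z-t)^{-1}d\mu_C(t)$ continues analytically across $I$ and has constant real part on $I$. Thus $\Re\Omega\to0$ at each point of $I$. The transform is not constant, so its imaginary part has only isolated zeros on $I$.

The function $\zeta g$ is bounded in $L^2$ by Lemma \ref{A:qve}, so it has strong boundary values a.e.\ by Lemma \ref{A:misc}. Choose $\zeta_0>0$ with $\zeta_0^2\in I$ such that $g(\zeta_0+\ii\alpha)$ converges in $L^2(C)$ as $\alpha\downarrow0$, to a limit that is not a.e.\ real. Keep the names $g,\theta,N,\cF$ for the limits. The kernel of $T$ is bounded, so $g(\zeta_0-Tg)=1$ a.e., and $N$ and $\cF$ converge in Hilbert--Schmidt norm. Now \eqref{polar} reads
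\begin{equation}\label{real}
\cF\sin\theta=\sin\theta,\qquad \cos\theta+\cF\cos\theta=\zeta_0|g|>0 .
\end{equation}
Since $C$ is connected and $\sin\theta\not\equiv0$, we have $\sin\theta>0$ a.e.

The identity
\[
\langle\bar f,(1-\cF)f\rangle=\frac12\iint\cF(v,v')\sin\theta_v\sin\theta_{v'}\Big|\frac{f_v}{\sin\theta_v}-\frac{f_{v'}}{\sin\theta_{v'}}\Big|^2dv\,dv'
\]
shows that $\ker(1-\cF)$ is spanned by $\sin\theta$. Changing the sign on one side gives $\ker(1+\cF)$. Hence $\|\cF f\|_2=\|f\|_2$ only if $f=\beta_s\sin\theta$ on side $s$, for two constants $\beta_\pm$.

We claim that there are $y\ne0$ and $\iota\in\{0,1\}$ with $(1-N)y=\iota$ and $\|Ny\|_2=\|y\|_2$. If $y(\zeta_0+\ii\alpha)$ is bounded in $L^2$ along a subsequence, compactness of $N$ gives a strongly convergent subsequence, and \eqref{defect} gives the claim with $\iota=1$. Otherwise, normalizing gives a unit vector with $Ny=y$.

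It follows that $e^{-\ii\theta}y=\beta_s\sin\theta$ on side $s$, with $(\beta_+,\beta_-)\ne0$, and that $\sin\theta\,(\beta_se^{\ii\theta}-\beta_{-s}e^{-\ii\theta})=\iota$. Put $h=s\cot\theta$ on side $s$. Dividing by $\sin^2\theta$, we obtain on both sides
\[
(\beta_+-\beta_-)h+\ii(\beta_++\beta_-)=\iota(1+h^2).
\]
This is a nontrivial polynomial equation, so $h$ takes at most two values.

By \eqref{real}, the value of $h$ at a row is strictly larger than a weighted average of its values on the columns. Likewise, its value at a column is strictly smaller than a weighted average of its values on the rows. So $h$ takes its larger value on all rows and its smaller value on all columns. By \eqref{real} again, $g$ is constant on each side. Then $Tg=\zeta_0-1/g$ shows that $C$ is balanced.

The density of $\mu_C$ is positive a.e.\ on $I$, so $I\subset(e^-,e^+)$. Finally, $\sup I\le4\max(a,b)\le4\|W\|_\infty|C|$, so there are finitely many components. \qed

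\subsection{Proof of Corollary \ref{blocks}}

The potential of $F_0$ is affine on $I_1$, so $W$ splits into finitely many balanced blocks. Square roots of distinct monic square-free polynomials are linearly independent. Comparing the densities from \eqref{mp} on $I_1$ shows that each block has degrees $(a_i,b_i)$ or $(b_i,a_i)$ for some $i$, and that each $i$ occurs.

Comparing the atoms at zero gives $\sum_C\gamma_C|a_C-b_C|=|m|$. On the other hand, $\sum_C\gamma_C(a_C-b_C)=|\cY|-|\cX|=m$. Hence the order $(b_i,a_i)$ does not occur when $m\ne0$. Let $\cV_i$ be the union of the blocks with degrees $(a_i,b_i)$. \qed

\section{First-order perturbations by bounded profiles}\label{sec:tangent}

Let $W\le M$, and take any measurable partition $\cV=\bigsqcup_i\cV_i$. For $v\in\cV_i$ on side $s$, define
\[
q_l(v)=\frac{(T1_{\cV_l})(v)}{d_l^s},\qquad q_0=1-\sum_{l=1}^Kq_l,\qquad \xi=d_i^sq_0,\qquad \varrho=q_0^2+\sum_{l\ne i}q_l .
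\]
Here and below $l$ ranges over $[K]$, and $q=(q_1,\dots,q_K)$. Set $\phi^0(v)=\phi_i^s$ and $1+Y=\phi^0(1-wT\phi^0)$. By \eqref{ids},
\begin{equation}\label{Y}
1+Y=\phi_i^s\Big(q_0+\sum_lq_l/\phi_l^s\Big),\qquad Y=\xi u_i+\sum_{l\ne i}q_l\psi_{il}^s .
\end{equation}
For fixed $i,s$ we also regard $\xi,\varrho,Y$ as functions of $q$. They all vanish at $q=\be_i$.

\begin{lemma}\label{expansion}
Let $N=w\phi^0T\phi^0$. For $|w|$ small, uniformly over $W\le M$ and over partitions,
\begin{align*}
L_{F_W}={}&\int\Big(\frac{\phi^0-1}2-\log\phi^0\Big)+\frac12\int Y+\int\big(\log(1+Y)-Y\big)\\
&-\frac12\langle Y,N(1-N)^{-1}Y\rangle+O(\|Y\|_2^3).
\end{align*}
\end{lemma}

\begin{proof}
Write $\phi=\phi^0(1+\Delta)$ and $f=N\Delta$. The functions $Y,\Delta$ and the kernel of $N$ are uniformly $O(|w|)$. Equation \eqref{qve} becomes $(1+Y-f)(1+\Delta)=1$, that is,
\begin{equation}\label{lin}
(1-N)\Delta=-Y+\Delta(f-Y).
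\end{equation}
Hence $\|\Delta\|_2$ and $\|f\|_\infty$ are $O(\|Y\|_2)$, and $\|\Delta(f-Y)\|_1=O(\|Y\|_2^2)$. Since $N1=\phi^0-1-Y$, formula \eqref{var} gives
\[
L_{F_W}=\int\Big(\frac{\phi^0-1}2-\log\phi^0\Big)+\frac12\int Y+\int\big((1+Y)\Delta-\log(1+\Delta)\big)-\frac12\langle\Delta,f\rangle .
\]
The third integrand equals
\[
\log(1+Y)-Y+f(1+\Delta)-\log\big(1+f(1+\Delta)\big).
\]
Its last two terms integrate to $\frac12\langle f,f\rangle+O(\|Y\|_2^3)$. By \eqref{lin}, $\langle f,f-\Delta\rangle=\langle f,Y\rangle+O(\|Y\|_2^3)$, and $f=-N(1-N)^{-1}Y+O(\|Y\|_2^2)$ uniformly. Combining these proves the lemma.
\end{proof}

Let $\cE$ be the finite dimensional real span of the functions $u_i$ and $\log(\phi_i^s/\phi_l^s)$.

\begin{lemma}\label{tangent}
Suppose that $W_j\le M$, $0<\epsilon_j\to0$ and $F_{W_j}=F_{\epsilon_j}$. Then there exist
\begin{itemize}
\item numbers $\kappa\ge0$ and $\ell_{il}\ge0$ for $i\ne l$, and a function $E\in\cE$,
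\item finite positive measures $\nu_i$ on $[-\sqrt{a_ib_i},\sqrt{a_ib_i}]$,
\item positive measures $\Lambda_i^s$ on bounded subsets of $\{q\in\R_+^K:q_i=\max_lq_l\}\setminus\{\be_i\}$, with $\int\varrho\,d\Lambda_i^s<\infty$,
\end{itemize}
such that $\kappa,\ell,\nu,\Lambda$ are not all zero and $\Psi=\kappa\Psi_*$ on $\cD$. Here
\begin{equation}\label{Psi}
\begin{gathered}
\Psi=\sum_{i,s}\int\big(\log(1+Y)-\xi u_i\big)\,d\Lambda_i^s+\sum_i\Gamma_i(u_i)+\sum_{i\ne l}\ell_{il}\psi_{il}^++E,\\
\Gamma_i(u)=-\frac{u^2}2\int\frac{d\nu_i(\omega)}{1-\omega u},
\end{gathered}
\end{equation}
and all logarithms are principal.
\end{lemma}

\begin{proof}
We pass to subsequences freely.

\textbf{Choice of partitions.} By Lemma \ref{A:compact} we may assume that $T_{W_j}\to T=T_W$ in operator norm, where $F_W=F_0$. Let $\{\cV_i\}$ be the blocks from Corollary \ref{blocks}. The vector $q$ computed from $W_j$ and this partition tends to $\be_i$ in $L^2(\cV_i)$. Form a new partition $\{\cV_{j,i}\}$ by assigning each $v$ to the first index at which this vector is largest.

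The set of reassigned points has measure $o(1)$, so recomputing $q$ changes it by $o(1)$ uniformly. From now on use the new partitions. Then $q_i\ge\max_lq_l-o(1)$ on $\cV_{j,i}$, and
\[
\rho_j:=\epsilon_j+\int_\cV\varrho\longrightarrow0 .
\]
Let $\kappa=\lim\epsilon_j/\rho_j$. Restrict the measure $\rho_j^{-1}\varrho\,dv$ to side $s$ of $\cV_{j,i}$, and push it forward by $q$. These measures have mass at most one on a fixed compact set, so we may assume that they converge weakly. Write the limit away from $\be_i$ as $\varrho\,\Lambda_i^s$. We may also assume that $\xi/\sqrt{\rho_j}$ converges weakly in $L^2$ to some $\chi$.

Subtract $L_{F_0}$ from the expansion in Lemma \ref{expansion} and divide by $\rho_j$. The left side tends to $\kappa\Psi_*$ by Lemma \ref{target}. The error tends to zero, since $\|Y\|_2^2=O(\rho_j)$. The first term differs from $L_{F_0}$ by an element of $\cE$, because each side of $\cV$ has fixed total measure. We treat the other terms modulo $\cE$.

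\textbf{The quadratic terms.} The coordinates $q_l/\sqrt{\rho_j}$ with $l\ne i$ are bounded in $L^2$ and tend to zero in $L^1$. Thus $Y/\sqrt{\rho_j}$ tends weakly to $\sum_iu_i\chi_i$, where $\chi_i=\chi1_{\cV_i}$. The operators $N$ converge in norm to the compact operator that equals $u_iT$ on $L^2(\cV_i)$. Therefore
\[
\rho_j^{-1}\langle Y,N(1-N)^{-1}Y\rangle\longrightarrow\sum_iu_i^2\big(\langle\chi_i,(1-u_iT)^{-1}\chi_i\rangle-\|\chi_i\|_2^2\big).
\]
Next, $\log(1+Y)-Y+\frac12\xi^2u_i^2=o(\varrho)$ as $q\to\be_i$. Weak convergence gives
\[
\rho_j^{-1}\int\big(\log(1+Y)-Y\big)\longrightarrow\sum_{i,s}\int\big(\log(1+Y)-Y\big)d\Lambda_i^s-\frac12\sum_i\Theta_iu_i^2,
\]
where $\Theta_i=\lim\rho_j^{-1}\int_{\cV_{j,i}}\xi^2-\sum_s\int\xi^2d\Lambda_i^s$.

For $\delta>0$ the set $\mathcal A_j=\{\varrho>\delta\}$ has measure at most $\rho_j/\delta$. Deleting it does not change the weak limit $\chi$. Apply weak lower semicontinuity on $\mathcal A_j$ and on its complement, and let $\delta\downarrow0$. This gives $\Theta_i\ge\|\chi_i\|_2^2$.

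Let $\nu_i$ be the spectral measure of $T$ at $\chi_i$, plus an atom of mass $\Theta_i-\|\chi_i\|_2^2$ at zero. It has the stated support by the Schur test. The terms containing $\chi_i$ and $\Theta_i$ add up to $\Gamma_i(u_i)$.

\textbf{The linear terms.} By \eqref{ids},
\[
\psi_{il}^+=a_iu_i-a_lw\phi_i^+\phi_l^-,\qquad \psi_{li}^-=b_lu_l-b_iw\phi_i^+\phi_l^-,
\]
so $\psi_{il}^+/a_l\equiv\psi_{li}^-/b_i$ modulo $\cE$. For $i\ne l$, let $\bar\ell_{il}$ be the limit of $\rho_j^{-1}\iint W_j$ over $(\cV_{j,i}\cap\cX)\times(\cV_{j,l}\cap\cY)$. Modulo $\cE$, the term $\frac12\rho_j^{-1}\int Y$ tends to $\sum\bar\ell_{il}\psi_{il}^+/a_l$. Using \eqref{Y} to collect the multiples of $\psi_{il}^+$, we obtain \eqref{Psi} with
\[
a_l\ell_{il}=\bar\ell_{il}-a_l\int q_l\,d\Lambda_i^+-b_i\int q_i\,d\Lambda_l^- .
\]
This number is nonnegative. Indeed, consider the part of the integral of $W_j$ whose row lies in $\mathcal A_j$, and the part whose column lies in $\mathcal A_j$. After division by $\rho_j$, their lower limits are at least the two subtracted terms restricted to $\{\varrho>\delta\}$. Their overlap is at most $M\rho_j^2/\delta^2=o(\rho_j)$. Now let $\delta\downarrow0$.

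The omitted elements of $\cE$ converge, because all other terms do, and their limit $E$ lies in $\cE$. If $\ell,\nu,\Lambda$ all vanish, then so do all $\Theta_i$ and $\bar\ell_{il}$. In that case $\int\varrho=o(\rho_j)$ and $\kappa=1$.

\textbf{Continuation to $\cD$.} So far the identity holds for large $z\in\C_+$. On $\cD$, the two factors of $1+Y$ in \eqref{Y} are nonzero, with arguments in $(-\pi,0)$ and $[0,\pi)$. So $1+Y\notin(-\infty,0]$. The same holds for $\phi_i^s/\phi_l^s$ and for the eigenvalues of the matrix in $\Psi_*$. The integrands in \eqref{Psi} are $O(\varrho)$ locally uniformly, and the $u_i$ are non-real. Hence both sides are analytic on $\cD$.
\end{proof}

\section{Analytic continuation and proof of Lemma \ref{wrapper}}\label{sec:sheets}

Assume the identity of Lemma \ref{tangent}. We derive a contradiction for small $\eta$. ``Almost every $q$'' refers to each of the measures $\Lambda_i^s$.

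\subsection{Crossing the common interval}

\begin{lemma}\label{simplex}
For almost every $q$ we have $q_0=0$. Moreover, $\Gamma_i(u_i)$ is meromorphic on $\{|z|>e_K^+\}\cup\{\infty\}$ for both signs of $R_i$. It has no finite pole there and is real on the real axis.
\end{lemma}

\begin{proof}
Let $z\in\C_-$ approach one of the rays $\{t\in\R:|t|>e_K^+\}$. The functions $u_i$, $\psi_{il}^+$, $E$ and $\Psi_*$ have real limits, because all the $\phi_l^s$ have the sign of $t$.

By \eqref{Y}, $\arg(1+Y)$ tends to $0$ where $1+Y(t)>0$, and to $\pi\operatorname{sgn}t$ where $1+Y(t)<0$. For each $q$ the zeros of $1+Y(t)$ are isolated. Locally in $t$, a neighbourhood of $\be_i$ contributes a real analytic function to the integral, and the rest of $\Lambda_i^s$ is finite. Dominated convergence therefore applies.

Next, $\Gamma_i(u)=-\frac u2\int(u^{-1}-\omega)^{-1}d\nu_i(\omega)$. The function $1/u_i$ has positive imaginary part on $\cD$. It extends conformally across the rays, where it has the sign of $t$. By Stieltjes inversion, $\operatorname{sgn}(t)\,\Im\Gamma_i(u_i)$ tends to a nonnegative measure. That measure vanishes only if $\nu_i$ has no mass on the image of the ray under $1/u_i$.

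All these contributions have the same sign and add up to zero, so each vanishes. The two images cover a punctured neighbourhood of $0$, which gives the assertion about $\Gamma_i$ for $R_i\sim-z$. For $R_i\sim z$ it follows from $|u_i|<(a_ib_i)^{-1/2}$.

We also get $1+Y(t)\ge0$ for almost every $(q,t)$. But $1+Y(t)=\phi_i^s(q_0+o(1))$ as $|t|\to\infty$. If $q_0\ne0$, this is negative on a half-line.
\end{proof}

From now on $q$ lies in the probability simplex. It is not a vertex, because $q\ne\be_i$ and $q_i$ is its largest coordinate. We have $\xi=0$, $\int(1-q_i)\,d\Lambda_i^s<\infty$, and
\begin{equation}\label{regular}
1+Y=1+\sum_lq_l\psi_{il}^s=\frac{z-sm+\sum_lq_lR_l}{z-sm+R_i}.
\end{equation}

\begin{lemma}\label{positive}
We have $\kappa>0$.
\end{lemma}

\begin{proof}
Suppose $\kappa=0$. For $t\in I_1$ we have $R_l=\ii\sqrt{t(\sigma_l-\hat t)}$. Define
\[
h_{il}(t)=\hat t+\sqrt{(\sigma_i-\hat t)(\sigma_l-\hat t)} .
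\]
This is constant if $i=l$. If $i\ne l$, it is strictly decreasing and strictly concave in $\hat t$. Since $\hat t$ is strictly convex in $t$, or equal to $t$, the function $h_{il}$ is then strictly concave in $t$. By \eqref{regular},
\[
|1+Y|^2=\frac{\sum_{l,l'}q_lq_{l'}h_{ll'}-2sm}{4d_i^{-s}},\qquad
\Re\psi_{il}^+=\frac{h_{il}-2m}{4b_i}-1 .
\]
So $\log|1+Y|$ is strictly concave for each non-vertex $q$, and $\Re\psi_{il}^+$ is strictly concave for $i\ne l$. The function $\Re E$ is affine on $I_1$.

For the remaining terms, write $u_i=e^{-\ii\alpha}/\sqrt{a_ib_i}$. Then $x=\cos\alpha$ is affine in $t$. With $\beta=\omega/\sqrt{a_ib_i}$,
\[
a_ib_i\,\Re\frac{u_i^2}{1-\omega u_i}=\frac{2x^2-\beta x-1}{1+\beta^2-2\beta x}.
\]
The second derivative of the right side in $x$ is $4(1-\beta^2)/(1+\beta^2-2\beta x)^3\ge0$.

Thus $0=\Re\Psi$ is a sum of concave functions on $I_1$. Strict concavity forces $\Lambda=0$ and $\ell=0$, and confines $\nu_i$ to the two points $\pm\sqrt{a_ib_i}$.

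Now $\sum_i\Gamma_i(u_i)=-E$ is bounded on $\C_+$. An atom of $\nu_i$ at $\pm\sqrt{a_ib_i}$ makes $\Gamma_i(u_i)$ unbounded at $e_i^\pm$. These edges are distinct, except that all $e_i^-$ vanish when $m=0$. In that case each of the corresponding terms tends to $-\infty$ as $z\uparrow0$, so they cannot cancel. Hence $\nu=0$ too, contradicting Lemma \ref{tangent}.
\end{proof}

\subsection{Changing the sign of the outermost root}

Let a dagger denote the substitution of $-R_K$ for $R_K$, with the other roots unchanged.

\begin{lemma}\label{close}
The identity $\Psi^\dagger=\kappa\Psi_*^\dagger$ holds on $\cD'=\cD\cap\{|z|>|m|\}$. For every $\delta\in(0,1/2)$ there is $\eta_1(\delta)>0$, not depending on $M$, such that if $\eta<\eta_1(\delta)$, then $q_K\in\{0\}\cup[1-\delta,1]$ for almost every $q$.
\end{lemma}

\begin{proof}
Put $x_s=(z-sm)/R_K$ and $y_l=R_l/R_K$ for $l<K$. By \eqref{regular},
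\[
1+Y^\dagger=\frac{D_q}{D_{\be_i}},\qquad\text{where } D_q=x_s+\sum_{l<K}q_ly_l-q_K .
\]
The number $x_s^2=(\hat z-2sm)/(\hat z-\sigma_K)$ is never in $[0,\infty)$ on the connected set $\cD'$. Indeed, the real values of $\hat z$ there lie in $(2|m|,\sigma_1)$. Checking the sign on $(|m|,e_1^+)$ gives $\Im x_s<0$ on $\cD'$.

Also $y_l^2=1-\vartheta+\vartheta x_s^2$, where $\vartheta=(\sigma_K-\sigma_l)/(\sigma_K-2sm)\in(0,1)$. The identity $2(\Im y)^2=|y^2|-\Re y^2$ then gives $|\Im y_l|\le\sqrt\vartheta\,|\Im x_s|$. Hence $\Im D_q<0$ for every $q$ in the simplex. In the same way, the matrix in $\Psi_*^\dagger$ is $\mathbf D/(x_+-1)$, where
\[
\mathbf D=(x_+-1)I_2+\eta(1+y_1)P_1+\eta(1+y_2)P_2
\]
has negative definite imaginary part.

Thus $\Psi^\dagger$ and $\Psi_*^\dagger$ are analytic on $\cD'$, with principal logarithms. On the upper side of $(e_{K-1}^+,e_K^+)$ the root $R_K$ is imaginary and the other roots are positive. The boundary values of $\Psi^\dagger,\Psi_*^\dagger$ there are therefore the conjugates of those of $\Psi,\Psi_*$. This proves the identity.

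For $t<-e_K^+$, let $x_s(t),y_l(t)$ denote the limits from above. They satisfy $0<x_s(t)<y_l(t)<1$ and tend to $1$ as $t\to-\infty$. The limits from below are $-x_s(t)$ and $y_l(t)$. Write $D_q^\uparrow(t)$ and $D_q^\downarrow(t)$ for the limits of $D_q$ from above and below. Both are positive if $q=\be_i$ with $i<K$, and both are negative if $q=\be_K$.

Fix a nondegenerate compact interval $J\subset(-\infty,-e_K^+)$ on which $x_\pm\ge1-\delta$. Take $\eta<\eta_1(\delta):=\frac14\min_J(1-x_+)$. Let $t_0\in J$ and $t_1<-e_K^+$. We subtract the imaginary part of the identity at $t_1-\ii0$ from that at $t_0+\ii0$.

At both points $\mathbf D$ is negative definite, so $\Psi_*^\dagger$ contributes zero. So do the terms coming from $E$, from the $\psi_{il}^+$ and, by Lemma \ref{simplex}, from the $\Gamma_i$. If $D_q^\uparrow(t_0)<0$, then $q_K>1/2$, and hence $D_q^\downarrow(t_1)<0$. Dominated convergence, as in Lemma \ref{simplex}, now gives
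\[
\sum_{i,s}\Lambda_i^s\{q:D_q^\downarrow(t_1)<0<D_q^\uparrow(t_0)\}=0
\]
for all $t_0,t_1$ outside a Lebesgue null set.

As $t_1\to-\infty$, we have $D_q^\downarrow(t_1)\to-2q_K$. So almost every $q$ with $q_K>0$ satisfies $D_q^\uparrow(t_0)\le0$. This implies $q_K\ge x_s(t_0)\ge1-\delta$.
\end{proof}

\subsection{Recovering the three spectra}

All constants in this subsection depend only on the $a_i,b_i$. We first take $\delta$ small, and then take $\eta<\eta_1(\delta)$ small.

For $i<K$ the measure $\Lambda_i^s$ lives on $\{q_K=0\}$, because $q_i$ is the largest coordinate. Its contribution cancels in $\Psi-\Psi^\dagger$, and so does $\Gamma_i(u_i)$. On $\cD'\cap\C_+$ we are left with
\begin{equation}\label{jump}
\sum_s\int\Big[\log\Big(1+\sum_{l<K}q_l\psi_{Kl}^s\Big)-\log\Big(1+\sum_{l<K}q_l\psi_{Kl}^{s\dagger}\Big)\Big]d\Lambda_K^s+\Xi=\kappa(\Psi_*-\Psi_*^\dagger).
\end{equation}
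Here $\sum_{l<K}q_l\le\delta$. The function $\Xi$ is a linear combination of $\Gamma_K(u_K)$, the $u_i$, the $\psi_{il}^+$, the $\log(\phi_i^s/\phi_l^s)$ and their daggers.

\textbf{Reaching the other sheets.} Let $\mathcal I$ be one of $\{1\}$, $\{2\}$ and $\{1,2\}$. For $l<K$, a small loop around $e_l^+$ changes the sign of $R_l$ alone. It meets the real axis only inside $I_K$, so $u_K$ and $u_K^\dagger$ stay non-real along it. Starting from $2\ii e_K^+$, follow a fixed succession of such loops and then the circle $|z|=2e_K^+$. Choose the loops so that on the circle
\[
R_l\sim z\quad(l\in\mathcal I\cup\{K\}),\qquad R_l\sim-z\quad\text{(otherwise)}.
\]
The functions $\psi_{Kl}^s$ and $\psi_{Kl}^{s\dagger}$ are bounded along this compact path. For small $\delta$ and $\eta$, the logarithms under the integral and on the right of \eqref{jump} are given by uniformly convergent power series along it. The integrands are $O(1-q_K)$. So the differentiated form of \eqref{jump} holds on the circle, on this sheet.

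\textbf{Locating the zeros.} Work in the disc $|w|\le1/(2e_K^+)$. The $\psi_{Kl}^s$ are analytic and bounded there, so the undaggered logarithms are analytic. By Lemma \ref{simplex} and \eqref{ids}, the derivative of $\Xi$ has at most a pole at $w=0$ and no other singularity. The function
\[
f_l^s(w):=w\psi_{Kl}^{s\dagger}=\frac{(R_l+R_K)(z-sm+R_K)}{4d_K^{-s}z^2}
\]
is analytic in the disc and real for real $w$, and $f_l^s(0)=1_{\{l\in\mathcal I\}}/d_K^{-s}$.

By Rouch\'e's theorem, $w+\sum_{l<K}q_lf_l^s(w)$ has exactly one zero $w_{\mathcal I}^s(q)$ in the disc. This zero is real by symmetry. Since $f_l^s(w)=f_l^s(0)+O(|w|)$,
\begin{equation}\label{zeros}
w_{\mathcal I}^s(q)=-\big(1+O(\delta)\big)\frac1{d_K^{-s}}\sum_{l\in\mathcal I}q_l .
\end{equation}
Similarly, $\det\big(wI_2+\eta f_1^+(w)P_1+\eta f_2^+(w)P_2\big)$ has exactly two zeros $w_1,w_2$ in the disc. Let $\pi_1\ne\pi_2$ be the eigenvalues of $\sum_{l\in\mathcal I}P_l$. Rescaling $w$ by $\eta$ shows that the two zeros are real and that
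\begin{equation}\label{qzeros}
w_k=-\frac\eta{b_K}\big(\pi_k+O(\eta)\big),\qquad k=1,2 .
\end{equation}

Choose an even integer $n_0\ge2$ larger than the order of the pole of $d\Xi/dw$. Let $\varphi$ be a polynomial divisible by $w^{n_0}$. Multiply the differential of \eqref{jump} by $\varphi$ and integrate over the circle. The residue theorem gives
\begin{equation}\label{residue}
\sum_s\int\varphi\big(w_{\mathcal I}^s(q)\big)\,d\Lambda_K^s(q)=\kappa\big(\varphi(w_1)+\varphi(w_2)\big).
\end{equation}
Take $\varphi=w^{n_0}(w-w_1)^2(w-w_2)^2$, which is nonnegative on $\R$. Then $w_{\mathcal I}^s(q)\in\{0,w_1,w_2\}$ for $\Lambda_K^s$-almost every $q$.

\textbf{The contradiction.} Put $\tilde q_l=b_Kq_l/(\eta d_K^{-s})$. By \eqref{zeros} and \eqref{qzeros}, for small $\delta$ and $\eta$ the following hold $\Lambda_K^s$-almost everywhere.
\begin{enumerate}
\item Each of $\tilde q_1$ and $\tilde q_2$ is within $1/10$ of $\{0,1\}$.
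\item The sum $\tilde q_1+\tilde q_2$ is either zero or within $1/10$ of $\{1/2,3/2\}$.
\end{enumerate}
By the first statement the sum is within $1/5$ of an integer, so by the second it is zero. Hence $w_{\{1,2\}}^s(q)=0$ almost everywhere.

Now apply \eqref{residue} with $\mathcal I=\{1,2\}$ and $\varphi=w^{n_0}$. We get $\kappa(w_1^{n_0}+w_2^{n_0})=0$, where $w_1,w_2$ are real and nonzero. Thus $\kappa=0$, contradicting Lemma \ref{positive}. The choices of $\delta$ and $\eta$ did not involve $M$, so Lemma \ref{wrapper} is proved. \qed

\appendix
\section{A Few Established Results}\label{sec:app}

\begin{lemma}[{\cite[Theorem 2.1]{AEKa}, \cite[Proposition 2.1]{AltEK}}]\label{A:qve}
For a profile and $\zeta\in\C_+$, the equation $1/g=\zeta-Tg$ has a unique bounded solution with negative imaginary part. It is analytic in $\zeta$ and satisfies $\|g\|_2\le2\sqrt{1+c}/|\zeta|$. Moreover, $g(v)=\int\zeta(\zeta^2-t)^{-1}d\mu_v(t)$, where the $\mu_v$ are probability measures on $[0,4\|T1\|_\infty]$.
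\end{lemma}

\begin{lemma}\label{A:compact}
\begin{enumerate}
\item Let $W_j,W_j'$ be profiles with uniformly bounded degrees. If $\|T_{W_j}-T_{W_j'}\|_{L^\infty\to L^1}\to0$, then $d_L(F_{W_j},F_{W_j'})\to0$.
\item Let $W_j\le M$. After measure-preserving rearrangements of $\cX$ and $\cY$, a subsequence converges in $L^2$ operator norm to a profile $W\le M$. Along it, $F_{W_j}\to F_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the degrees are at most $d$, and let $|w|\le1/(8d)$. Then $|\phi|,|\phi'|\le2$, and $\phi-\phi'=w\phi\phi'(T\phi-T'\phi')$. Hence $\|\phi-\phi'\|_1\le16|w|\,\|T-T'\|_{L^\infty\to L^1}$, which proves part 1.

Convergence of a rearranged subsequence in the cut norm, which is equivalent to the $L^\infty\to L^1$ norm, is the compactness theorem of \cite{LS}. Its bipartite form is in \cite[Section 8]{DJ}. Interpolating with the uniform $L^1\to L^\infty$ bound gives convergence in $L^2$ operator norm.
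\end{proof}

\begin{lemma}\label{A:lsd}
\begin{enumerate}
\item \textup{\cite{BGC}} Let $X$ have independent centered Gaussian columns in $K$ classes of sizes $n_r\sim n/K$, with covariances $A_r$ of bounded norm. For $z\in\C_+$, almost surely $\int(1-wt)^{-1}dF^{S_n}-p^{-1}\tr Q\to0$. Here $Q$ is given by the solution of
\[
Q=\Big(I-w\sum_r\frac{n_r}nk_rA_r\Big)^{-1},\qquad k_r=\Big(1-\frac wn\tr A_rQ\Big)^{-1}
\]
for which each $-wk_r$ is the Stieltjes transform of a probability measure on $[0,\infty)$.
\item For commuting Gaussian models \eqref{model} with $\|\Sigma_n\|\le M$ and any numbers of components, $d_L(F^{S_n},\mathcal P_M)\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of part 2]
In the joint eigenbases, $X$ has independent centered Gaussian entries with variances at most $M$. By \cite{HLN}, $F^{S_n}$ is almost surely asymptotic to the LSD of the associated step profile, with $p/n$ in place of $c$. Stretching the rows to $[0,c]$ changes one block of the operator by a factor tending to one. The estimate in the proof of Lemma \ref{A:compact} then applies.
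\end{proof}

\begin{lemma}\label{A:misc}
\begin{enumerate}
\item \textup{\cite{Janson}} For a bounded symmetric nonnegative kernel on a finite measure space, the space splits up to null sets into a set of degree zero and countably many connected components. The kernel vanishes a.e.\ between different components. No component has a further splitting of this kind into two sets of positive measure.
\item \textup{\cite[Chapter V]{SNF}} A bounded analytic function on $\C_+$ with values in a separable Hilbert space has nontangential limits in norm at almost every real point.
\end{enumerate}
\end{lemma}

\end{document}
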